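\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Om}{\Omega^\circ}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Wave-Informed Matrix Factorization with\\ Nearly Linear Time Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wave-informed matrix factorization, introduced by Tetali, Harley and Haeffele, splits an $n\times T$ data matrix into modes that nearly obey the wave equation. Its global optimality guarantee rests on a polar problem, solved by a line search over the wavenumber. For relative error $\eps$, their bound calls for at least order $\sqrt\gamma/\eps$ singular value computations, where the weight $\gamma$ of the wave penalty reaches $10^{12}$ in their experiments. We show that the entire search costs about as much as one such computation, for every $\gamma$. With $m=\min(n,T)$ and $\omega$ the matrix multiplication exponent, a deterministic algorithm uses $\tO(nTm^{\omega-2})$ arithmetic operations. Randomized algorithms use $\tO(nT\eps^{-2})$ operations, or $\tO(nT\eps^{-1/2-o(1)})$ when $T\ge\eps^{-13}$. We also prove that if the data can be reached only through matrix-vector products, then in high dimension $\Theta(\sqrt\gamma\,\eps^{-1}\log m)$ products are necessary and sufficient.
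\end{abstract}

Measurements of vibrating structures, transmission lines and acoustic fields are easiest to interpret once they are separated into modes. A generic low-rank factorization tends to mix these modes, which motivates building the governing equation into the regularizer. Tetali, Harley and Haeffele \cite{THH21,THH24} do this for the wave equation. They penalize each spatial factor by its Helmholtz residual at a wavenumber that is itself learned.

The resulting problem is non-convex. The theory of structured matrix factorization \cite{HV,Bach} reduces its global solution to a \emph{polar problem}, whose value certifies optimality and whose maximizer supplies the next mode. The main theorem of \cite{THH21} writes the polar of a residual $Z$ as the maximum of a largest singular value over one parameter, with Lipschitz constant at most $\frac{2}{3\sqrt3}\sqrt\gamma\|Z\|_2$. The journal version \cite{THH24} has the same bound. The guarantee therefore deteriorates as the physics is enforced more strongly.

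\myparagraph{Paper Contributions and Related Work}
We remove $\gamma$ from the cost of the polar problem and bring that cost down to essentially one evaluation of the line search objective (Theorem~\ref{thm:main}). This gives a nearly linear time bound for the full model at fixed accuracy and signal level (Corollary~\ref{cor:model}). We also determine the complexity of the polar problem for matrix-free methods, up to a constant factor (Theorem~\ref{thm:mv}).

The strongest competing methods come from control theory. As we note below, the polar is an $\mathcal H_\infty$ norm. Level-set methods \cite{BBK,BB,BS,BM} compute such norms globally and to high precision, but they solve eigenvalue problems of order $2n$. Semidefinite representations of related gauges \cite{CV} have order $n^2$ variables. Subspace methods for large systems \cite{ABMSV} may stop at a local maximum. We know of no earlier method for this polar that has both a global guarantee and nearly linear cost uniformly in $\gamma$.

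Our algorithms borrow several ideas. One-sided curvature bounds are used for eigenvalue optimization in \cite{MYK}, and the separation of near and far interactions is familiar from \cite{GR}. The level test is that of \cite{BBK}, in a polynomial form as in \cite{KS}. Computing determinants through matrix fractions is standard in computer algebra \cite{KV}. The closest lower bound is due to Simchowitz, El Alaoui and Recht \cite{SER}, who show that one leading eigenvector requires order $\eps^{-1/2}\log n$ products. We follow them in planting a spike in a Gaussian matrix and conditioning on the queries. The new step is to show that $\sqrt{\gamma/\eps}$ wavenumbers cannot share this work.

\section{A Model for Wave-Informed Factorization and Its Polar}

\myparagraph{Problem Formulation}
Let $L$ be the $n\times n$ second difference matrix, with $-2$ on the diagonal and $1$ next to it. For $\gamma>0$ put $A(\bar k)=I+\gamma(L+\bar kI)^2$. Given $Y\in\R^{n\times T}$ and $\lambda>0$, the model of \cite{THH21} minimizes
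\begin{equation}\label{eq:model}
\Phi(D,X,k)=\tfrac12\|Y-DX^\top\|_F^2+\tfrac\lambda2\sum_{i=1}^N\left(\|X_i\|^2+D_i^\top A(k_i^2)D_i\right)
\end{equation}
over $N$, $D\in\R^{n\times N}$, $X\in\R^{T\times N}$ and $k\in[0,2]^N$. Unmarked norms are Euclidean or spectral. By \cite[Theorem 1]{THH21}, the polar at a matrix $Z$ is
\begin{equation}\label{eq:polar}
\Om=\max\left\{d^\top Zx:\ d^\top A(\bar k)d\le1,\ \|x\|\le1,\ \bar k\in[0,4]\right\}=\max_{\bar k\in[0,4]}f(\bar k),
\end{equation}
where $f(\bar k)=\|A(\bar k)^{-1/2}Z\|$. We assume $Z\neq0$ and $0<\eps<1$. An \emph{$\eps$-solution} is a feasible triple $(d,x,\bar k)$ with $d^\top Zx\ge(1-\eps)\Om$. The identity $f(\bar k)=\|(I+\mathrm i\sqrt\gamma(L+\bar kI))^{-1}Z\|$ exhibits $\Om$ as an $\mathcal H_\infty$ norm.

Write $L=\Gamma\Lambda\Gamma^\top$. Here $\Gamma$ is the sine transform, so $\Gamma^\top Z$ costs $O(nT\log n)$ operations. Let $z_i^\top$ be its $i$th row, and call
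\[
b_i=-\sqrt\gamma\Lambda_{ii}=4\sqrt\gamma\,\sin^2\frac{\pi i}{2n+2}
\]
the \emph{position} of that row. With $s=\sqrt\gamma\,\bar k$ we have $f(\bar k)=F(s)$, where
\begin{equation}\label{eq:M}
F(s)=\|M(s)\|^{1/2},\qquad M(s)=Z^\top A(\bar k)^{-1}Z=\sum_{i=1}^n\frac{z_iz_i^\top}{1+(s-b_i)^2}.
\end{equation}
Clipping $s$ to an interval containing all positions can only increase $M(s)$, so $\Om=\max_{s\in\R}F(s)$. A unit vector $x$ with $Zx\ne0$ and a point $s\in[0,4\sqrt\gamma]$ give a feasible triple of value $(x^\top M(s)x)^{1/2}$, namely
\begin{equation}\label{eq:triple}
\bar k=s/\sqrt\gamma,\qquad d=A(\bar k)^{-1}Zx\,/\,(x^\top M(s)x)^{1/2}.
\end{equation}

\myparagraph{Cost Model}
We count exact real operations, including comparisons, square roots, rounding and Gaussian samples. Throughout, $m=\min(n,T)$, and $\omega\in(2,3]$ is such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. The notation $\tO$ hides powers of $\log(nT/\eps)$ and never hides any dependence on $\gamma$.

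\section{Model Optimization with Bandwidth-Free Guarantees}

We begin with the shape of the line search. Proofs are collected in the supplementary material.

\begin{proposition}\label{prop:shape}
For arbitrary vectors $z_i$ and positions $b_i$, let $s^*$ maximize $F$ and put $\Om=F(s^*)$.
\begin{enumerate}
\item $F$ has Lipschitz constant at most $\frac{2}{3\sqrt3}\Om$. Hence $f$ has Lipschitz constant at most $\frac{2}{3\sqrt3}\sqrt\gamma\,\Om$.
\item $F(s)\ge\Om/\sqrt{1+(s-s^*)^2}$ for all $s$.
\item For $R\ge2$, let $M_R(s)$ be the sum in \eqref{eq:M} restricted to $|s-b_i|\le R$. Then
\[
0\preceq M(s)-M_R(s)\preceq \tfrac5R(\Om)^2I.
\]
\end{enumerate}
\end{proposition}

Since $\Om\le\|Z\|$, the first statement sharpens the Lipschitz bound quoted above. The second shows that a grid of spacing $\sqrt\eps$ in $s$ is fine enough. Both are tight when only one $z_i$ is nonzero. The third shows that each row matters at only $O(\eps^{-3/2})$ grid points, however long the grid is. Together they lead to Algorithm~\ref{alg}.

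\begin{theorem}\label{thm:main}
For every $\gamma>0$, an $\eps$-solution of the polar problem \eqref{eq:polar} can be computed
\begin{enumerate}
\item[(a)] deterministically, in $\tO(nTm^{\omega-2})$ operations;
\item[(b)] with probability at least $0.9$, in $\tO(nT\eps^{-2})$ operations, without fast matrix multiplication;
\item[(c)] with probability at least $0.9$, in $\tO(nT\eps^{-1/2-o(1)}+n\eps^{-13})$ operations, where $o(1)\to0$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

For comparison, evaluating $f$ at one point takes $\tO(nTm^{\omega-2})$ operations by a direct method and $\tO(nT\eps^{-1/2})$ by the Lanczos method. When $T\ge n$, part (a) is the classical level-set method. When $T<n$, it saves a factor $(n/T)^{\omega-1}$, up to logarithms, over a dense eigenvalue problem of order $2n$.

\begin{algorithm}[ht]
\caption{\bf Localized line search}\label{alg}
\begin{algorithmic}[1]
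\State Compute $\Gamma^\top Z$ and set $R=20/\eps$.
\State For each $s\in\sqrt\eps\,\mathbb Z$ within distance $R$ of some $b_i$, estimate $\|M_R(s)\|$ within a factor $1\pm\eps/8$.
\State Let $\hat s$ be the point with the largest estimate, clipped to $[0,4\sqrt\gamma]$.
\State Find a unit vector $x$ with $x^\top M(\hat s)x\ge(1-\eps/4)\|M(\hat s)\|$.
\State Return the triple \eqref{eq:triple} for $x$ and $\hat s$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:model}
Let $\kappa=\|Y\|_F/\lambda\ge1$. For every $\gamma>0$, a factorization with at most $\lceil4\kappa^2/\eps\rceil$ modes and $\Phi\le\min\Phi+\eps\|Y\|_F^2$ can be computed, with probability at least $0.9$, in $nT\kappa^4\eps^{-3}\operatorname{polylog}(nT\kappa/\eps)$ operations.
\end{corollary}

These algorithms read the rows of $\Gamma^\top Z$ separately. A \emph{matrix-free} algorithm instead knows $L$ and $\gamma$ but sees $Z$ only through exact products $Zx$ and $Z^\top d$. It may be randomized and adaptive, with unlimited computation between products. For such algorithms the dependence on $\gamma$ cannot be removed.

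\begin{theorem}\label{thm:mv}
There are absolute constants $c,C>0$ with the following property. If $\gamma\ge1$, $\eps\le c$ and $m\ge(\gamma/\eps)^C$, then the worst-case number of products needed to find an $\eps$-solution with probability at least $2/3$ is
\[
\Theta\!\left(\frac{\sqrt\gamma}{\eps}\log m\right).
\]
The lower bound already holds for distinguishing $\Om\le1$ from $\Om\ge1+2\eps$.
\end{theorem}

The last task is the approximate stopping test of \cite{THH21}. The bound thus applies to certifying optimality as well as to finding a new mode.

\section{Results \& Discussions}

\myparagraph{Comparing the Guarantees}
Table~\ref{tab} collects the bounds. The additive guarantee in \cite[Corollary 1]{THH21} gives relative error $\eps$ after $O(\chi\sqrt\gamma/\eps)$ evaluations, where $\chi=\|Z\|/\Om\ge1$. This ratio can itself have order $\gamma^{1/4}$: take $T=1$, with $z_i=1$ at positions about one unit apart and $z_i=0$ elsewhere.

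\begin{table}[ht]
\centering
\caption{Cost of an $\eps$-solution for $\gamma\ge1$, omitting logarithmic factors.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Method & Operations & Products, if matrix-free\\
\midrule
Lipschitz search \cite{THH21,THH24} with Lanczos & $nT\chi\sqrt\gamma\,\eps^{-3/2}$ & $\chi\sqrt\gamma\,\eps^{-3/2}$\\
Level sets \cite{BBK} & $(n+T)n^{\omega-1}$ & \\
Theorem~\ref{thm:main}(a) & $nTm^{\omega-2}$ & \\
Theorem~\ref{thm:main}(b) & $nT\eps^{-2}$ & \\
Theorem~\ref{thm:main}(c), for $T\ge\eps^{-13}$ & $nT\eps^{-1/2-o(1)}$ & \\
Theorem~\ref{thm:mv} & $nT\sqrt\gamma\,\eps^{-1}$ & $\sqrt\gamma\,\eps^{-1}$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\myparagraph{Interpreting the Lower Bound with Filters}
In \cite{THH21}, $A(\bar k)^{-1/2}$ is read as a bandpass filter of width $1/\sqrt\gamma$. Placing an independent hard matrix in each band does not prove Theorem~\ref{thm:mv}, because one product with a block diagonal matrix serves all blocks at once. We instead pass one large Gaussian matrix through a filter with a flat passband, so that every wavenumber sees the same noise. We then couple it weakly to about $\sqrt{\gamma/\eps}$ narrow resonances. A planted mode can be amplified at a useful rate only through its own resonance, and Lemma~\ref{lem:growth} shows that the resonances must share a fixed budget of amplification per product.

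\myparagraph{Conclusions}
Learning the wavenumber adds almost nothing to the cost of the polar when the entries of the data are available. For matrix-free methods it costs a factor of order $\sqrt{\gamma/\eps}$. The upper bounds apply to any symmetric $L$ with spectrum in $[-4,0]$ and a fast eigenvector transform, including Neumann and periodic boundary conditions. Our bounds are for exact arithmetic. Parts (a) and (c) of Theorem~\ref{thm:main} use asymptotically fast algebraic routines, and we make no claim about their numerical stability or practical speed.

\section{Supplementary Material}

\subsection{Algorithm Details}

We use the following published results.

\myparagraph{Lanczos method \cite{KW}}
For a positive semidefinite $M$ of order $r$, the randomly started Lanczos method finds a unit vector $x$ with $x^\top Mx\ge(1-\eps)\|M\|$, except with probability $\eta$, in $O(\eps^{-1/2}\log(r/\eta))$ steps. A step costs one product with $M$ and $O(r)$ further operations.

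\myparagraph{Polynomial matrices \cite{ZLS,LNZ}}
Let $\mathcal F\in\R[s]^{r\times2r}$ have rank $r$, and let $\mathcal A\in\R[s]^{2r\times2r}$. Suppose the $i$th columns of both have degree at most an integer $e_i\ge0$, and put $E=\sum_ie_i$. In $\tO(r^\omega(1+E/r))$ operations one can deterministically compute a basis $U\in\R[s]^{2r\times r}$ of the $\R[s]$-module $\ker\mathcal F$ satisfying
\[
\textstyle\sum_j\max_i(e_i+\deg U_{ij})\le E,
\]
together with the product $\mathcal AU$. In particular, the column degrees of $\mathcal AU$ sum to at most $E$. The same number of operations suffices for the determinant of a nonsingular $r\times r$ polynomial matrix whose column degrees sum to at most $E$.

\myparagraph{Root counting \cite{LR}}
The distinct real zeros of a polynomial of degree $r$ in an interval, possibly unbounded, can be counted in $\tO(r)$ operations.

\myparagraph{Rectangular products \cite{Cop}}
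An $r^6\times r^6$ matrix can be multiplied by an $r^6\times r$ matrix in $r^{12+o(1)}$ operations.

\myparagraph{Subspace embeddings \cite[Lemmas 3.3 and 3.4]{Tro}}
Given $B\in\R^{r\times T}$, a subsampled randomized Hadamard transform produces, in $\tO(rT)$ operations, a matrix $B'$ with $r$ rows and $r\eps^{-2}\operatorname{polylog}(rT/\eta)$ columns. Except with probability $\eta$, it satisfies $(1-\eps)BB^\top\preceq B'B'^\top\preceq(1+\eps)BB^\top$.

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
For a unit vector $d$ put
\[
\mu_d=\sum_id_i^2b_i,\qquad w_d=\Big(1+\sum_id_i^2(b_i-\mu_d)^2\Big)^{1/2}\ge1,\qquad h_d=\frac{\|\sum_id_iz_i\|}{w_d}.
\]
Then $\sum_id_i^2(1+(s-b_i)^2)=w_d^2+(s-\mu_d)^2$. With $g(t)=(1+t^2)^{-1/2}$, the variational formula for the largest singular value gives
\[
F(s)=\max_{\|d\|=1}\frac{\|\sum_id_iz_i\|}{\sqrt{w_d^2+(s-\mu_d)^2}}=\max_{\|d\|=1}h_d\,g\Big(\frac{s-\mu_d}{w_d}\Big).
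\]
We have $h_d\le F(\mu_d)\le\Om$ and $|g'|\le\frac2{3\sqrt3}$, which proves the first statement. If $\Om>0$, a vector $d$ attaining the maximum at $s^*$ must have $h_d=\Om$ and $\mu_d=s^*$. Using this $d$ at every $s$ proves the second.

For an interval $\mathcal I$ of length one with midpoint $t$, we have $\sum_{b_i\in\mathcal I}z_iz_i^\top\preceq\frac54M(t)\preceq\frac54(\Om)^2I$. Covering $\{b:|b-s|>R\}$ by such intervals gives
\[
\|M(s)-M_R(s)\|\le\tfrac52(\Om)^2\sum_{j\ge0}(R+j)^{-2}\le\frac{5(\Om)^2}{2(R-1)}\le\frac{5(\Om)^2}{R}.\qedhere
\]
\end{proof}

Part (a) of Theorem~\ref{thm:main} needs a compact exact representation of $M$.

\begin{lemma}\label{lem:fraction}
If $T\le n$, then in $\tO(nT^{\omega-1})$ operations one can compute $Q,V\in\R[s]^{T\times T}$ such that $MQ=V$, the matrix $Q(s)$ is invertible for every real $s$, and the column degrees of $\binom QV$ sum to at most $8n$.
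\end{lemma}

\begin{proof}
A kernel basis $U$ has full column rank at every real $s_0$. Indeed, if $U(s_0)c=0$ with $c\ne0$, then $Uc/(s-s_0)$ is a polynomial kernel vector outside the module generated by $U$.

Pad with zero rows and split the rows into $\lceil n/T\rceil$ blocks of size $T$. For a block with row matrix $B$, let $\Delta(s)=\diag(1+(s-b_i)^2)$, so that the block contributes $B^\top\Delta^{-1}B$ to $M$. Compute a kernel basis $\binom Q{U'}$ of $[B,-\Delta]$, taking all $e_i=2$, and set $V=B^\top U'$. Then $B^\top\Delta^{-1}BQ=V$, and the column degrees of $\binom QV$ sum to at most $4T$. For real $s$, the equation $Q(s)c=0$ implies $U'(s)c=\Delta(s)^{-1}BQ(s)c=0$, and hence $c=0$.

Now suppose $M_1Q_1=V_1$ and $M_2Q_2=V_2$ represent two disjoint groups of blocks. Take as the $e_i$ the column degrees of $\binom{Q_1}{V_1}$ and $\binom{Q_2}{V_2}$. Compute a kernel basis $\binom{U_1}{U_2}$ of $[Q_1,-Q_2]$ and the product
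\[
\begin{pmatrix}Q\\V\end{pmatrix}=\begin{pmatrix}Q_1&0\\V_1&V_2\end{pmatrix}\begin{pmatrix}U_1\\U_2\end{pmatrix}.
\]
Since $Q=Q_1U_1=Q_2U_2$, we have $(M_1+M_2)Q=V$. For real $s$, the equation $Q(s)c=0$ forces $U_1(s)c=U_2(s)c=0$, and hence $c=0$. The new degree sum is at most the total of the two old ones. A group of $j$ blocks thus has degree sum at most $4Tj$, and its last merge costs $\tO(T^\omega j)$. Merging along a balanced binary tree proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} For $\sigma>0$ define
\[
\pi_\sigma(s)=\begin{cases}\det\big(\sigma^2Q(s)-V(s)\big)&T\le n,\\ \det\big(\sigma^2\diag(1+(s-b_i)^2)-\Gamma^\top ZZ^\top\Gamma\big)&T>n.\end{cases}
\]
In either case $\pi_\sigma$ has degree $O(n)$, and a real $s$ is a zero exactly when $\sigma^2$ is an eigenvalue of $M(s)$. Since $F$ is continuous and vanishes at infinity, $\pi_\sigma$ is a nonzero polynomial, and it has a real zero if and only if $\sigma\le\Om$. Computing it and counting its zeros costs $\tO(nTm^{\omega-2})$.

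We have $\max_i\|z_i\|\le\Om\le\sqrt n\max_i\|z_i\|$. Bisection therefore finds $\sigma\in[(1-\eps/4)\Om,\Om]$ after $O(\log(2n/\eps))$ tests. Let $s_0$ be the smallest real zero of this $\pi_\sigma$. Then
\[
\Om/2\le\sigma\le F(s_0)\le\sqrt n\,\Om/\min_i|s_0-b_i|,
\]
so $s_0$ is within $2\sqrt n$ of some position. Binary search with root counts finds the least $i$ with $s_0\le b_i+2\sqrt n$. For this $i$ we have $|s_0-b_i|\le2\sqrt n$. Another $O(\log(2n/\eps))$ root counts locate $s_0$ within $\eps/4$. After clipping, Proposition~\ref{prop:shape} gives a point $\hat s\in[0,4\sqrt\gamma]$ with $F(\hat s)\ge(1-\eps/2)\Om$.

Let $\bar k=\hat s/\sqrt\gamma$, and let $H$ be the Gram matrix of $A(\bar k)^{-1/2}Z$ of order $m$. Some column of $H^j$ has Rayleigh quotient at least $\tr H^{2j+1}/\tr H^{2j}$, which is at least $m^{-1/(2j+1)}\|H\|$ by H\"older's inequality. So $O(\log(2m/\eps))$ squarings give a vector with quotient at least $(1-\eps/2)\|H\|$. If $T>n$, multiply it by $Z^\top A(\bar k)^{-1/2}$, which gives a vector whose quotient for $M(\hat s)$ is no smaller. After normalization, \eqref{eq:triple} has value at least $(1-\eps/2)^{3/2}\Om\ge(1-\eps)\Om$.

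\emph{Part (b).} By Proposition~\ref{prop:shape}, the grid point $s$ nearest to $s^*$ satisfies
\[
\|M_R(s)\|\ge\Big(\frac1{1+\eps/4}-\frac\eps4\Big)(\Om)^2\ge(1-\eps/2)(\Om)^2.
\]
In particular $M_R(s)\ne0$, so Algorithm~\ref{alg} examines this point. Steps 3 and 4 each lose a factor of at most $1-\eps/4$. Hence $x^\top M(\hat s)x\ge(1-\eps)(\Om)^2$, and the output is an $\eps$-solution.

Use the Lanczos method in Steps 2 and 4. There are $O(n\eps^{-3/2})$ runs, so $\tO(\eps^{-1/2})$ steps per run make all of them succeed with probability $0.95$. A product with $M_R(s)$ costs $O(T)$ for each row within distance $R$ of $s$, and each row is this close to $O(\eps^{-3/2})$ grid points. One step of all the runs thus costs $O(nT\eps^{-3/2})$, which proves (b).

\emph{Part (c).} Only Step 2 needs to be accelerated. Cut the line into intervals $\mathcal I$ of length $R$. Each contains at most $r=\lceil R/\sqrt\eps\rceil+1=O(\eps^{-3/2})$ grid points. If $T<r^6$, part (b) already costs $\tO(n\eps^{-11})$, so assume $T\ge r^6$. Let $Z_{\mathcal I}$ consist of the $n_{\mathcal I}$ rows $z_i^\top$ within distance $R$ of $\mathcal I$, and skip intervals with $n_{\mathcal I}=0$. Then $\sum_{\mathcal I}n_{\mathcal I}\le4n$. For $s\in\mathcal I$ we have $M_R(s)=Z_{\mathcal I}^\top\Delta_sZ_{\mathcal I}$ with $\Delta_s$ diagonal and nonnegative.

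If $n_{\mathcal I}\ge r^6$, advance all Lanczos runs for $\mathcal I$ together. A step multiplies $Z_{\mathcal I}$ and $Z_{\mathcal I}^\top$ by matrices with at most $r$ columns and uses $O(r(n_{\mathcal I}+T))$ other operations. Cutting $Z_{\mathcal I}$ into $r^6\times r^6$ blocks shows that the step costs $n_{\mathcal I}Tr^{o(1)}$.

If $n_{\mathcal I}<r^6$, apply a subspace embedding to $Z_{\mathcal I}$ with accuracy $\eps/32$ and failure probability $1/(100n)$. This costs $\tO(n_{\mathcal I}T)$ and leaves $\tO(\eps^{-11})$ columns. It changes each $\|M_R(s)\|=\|\Delta_s^{1/2}Z_{\mathcal I}Z_{\mathcal I}^\top\Delta_s^{1/2}\|$ by a factor within $1\pm\eps/32$. Lanczos runs of accuracy $\eps/32$ on the reduced matrix then cost $\tO(n_{\mathcal I}\eps^{-13})$ in total.

Summing over $\mathcal I$ gives the stated cost. The failure probability is at most $0.05+0.04$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
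We use the standard conditional gradient argument \cite{Bach,Jag}. Put $\varrho=\|Y\|_F^2/(2\lambda)$. Let $\mathcal K$ be the convex hull of $(0,0)$ and the points $\varrho(dx^\top,1)$ with $(d,x,\bar k)$ feasible in \eqref{eq:polar}. Define $\psi(\hat Y,t)=\frac12\|Y-\hat Y\|_F^2+\lambda t$.

A point $\sum_ic_i(d_ix_i^\top,1)$ of $\mathcal K$, with $c_i\ge0$, gives a factorization with columns $\sqrt{c_i}d_i$ and $\sqrt{c_i}x_i$ for which $\Phi\le\psi$. Conversely, a factorization with $\Phi\le\frac12\|Y\|_F^2$ gives a point of $\mathcal K$ with $\psi\le\Phi$, by taking $c_i=\|X_i\|(D_i^\top A(k_i^2)D_i)^{1/2}$. Thus $\min_{\mathcal K}\psi=\min\Phi$.

Start at $(0,0)$. At each iterate compute an $(\eps/\kappa)$-solution for $Z=Y-\hat Y$. Of $(0,0)$ and $\varrho(dx^\top,1)$, choose the point at which the linearization of $\psi$ is smaller, and move toward it by exact line search. Since $\psi$ never increases, $\Om\le\|Z\|_F\le\|Y\|_F$. The linearization is therefore minimized over $\mathcal K$ up to an error of at most $\varrho\|Y\|_F\,\eps/\kappa=\frac\eps2\|Y\|_F^2$.

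Let $e_j$ be the value of $\psi-\min\Phi-\frac\eps2\|Y\|_F^2$ after $j$ steps. Since $\|dx^\top\|_F\le1$, we have $e_{j+1}\le(1-\eta)e_j+2\eta^2\varrho^2$ for all $\eta\in[0,1]$. Induction with $\eta=2/(j+2)$ gives
\[
e_j\le\frac{8\varrho^2}{j+2}=\frac{2\kappa^2\|Y\|_F^2}{j+2}\qquad(j\ge1).
\]
So $\lceil4\kappa^2/\eps\rceil$ steps suffice. For each step, use the best of $O(\log(2\kappa/\eps))$ independent runs of Theorem~\ref{thm:main}(b).
\end{proof}

Before proving Theorem~\ref{thm:mv} we establish four lemmas. The first is deterministic. It limits the total growth of $J$ linear recursions that share one near-contraction.

\begin{lemma}\label{lem:growth}
Let $0<\beta\le1$, and let $S_0,\dots,S_J$ be strictly lower triangular $q\times q$ matrices with $\|[S_0\ S_1\cdots S_J]\|\le1+\beta/J$. Put $\nu_j=\|(I-S_0-\sqrt\beta S_j)^{-1}\|$. Then
\[
\sum_{j=1}^J\log\big(1+\beta^2\nu_j^2/J^2\big)\le19\beta q.
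\]
\end{lemma}

\begin{proof}
Choose unit vectors $e_j$ such that $a_j=(I-S_0-\sqrt\beta S_j)^{-1}e_j$ has norm $\nu_j$. Let $a_j^t$ be $a_j$ with the coordinates after the $t$th set to zero, and put $K_j(t)=(J/\beta)^2+\|a_j^t\|^2$.

Fix $t\ge1$ and numbers $c_j$ with $\sum_jc_j^2K_j(t-1)=1$. Set $w=\sum_jc_ja_j^{t-1}$ and $\theta=\sum_jc_j(a_j)_t$. By Cauchy--Schwarz, $\|w\|^2\le J$ and $\sum_j|c_j|\le\beta/\sqrt J$. By strict triangularity, the first $t$ coordinates of $\sum_jc_ja_j$ agree with those of
\[
\sum_jc_je_j+S_0w+\sum_jS_j\big(\sqrt\beta\,c_ja_j^{t-1}\big).
\]
Consequently
\[
\sqrt{\|w\|^2+\theta^2}\le\frac\beta{\sqrt J}+\Big(1+\frac\beta J\Big)\sqrt{\|w\|^2+\beta}\le\sqrt{\|w\|^2+\beta}+\frac{3\beta}{\sqrt J}.
\]
Squaring and using $\|w\|^2+\beta\le2J$ gives $\theta^2\le(1+6\sqrt2+9)\beta\le19\beta$. Maximizing over the $c_j$ yields
\[
\sum_j\log\frac{K_j(t)}{K_j(t-1)}\le\sum_j\frac{(a_j)_t^2}{K_j(t-1)}\le19\beta.
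\]
Summing over $t$ completes the proof.
\end{proof}

\myparagraph{The planted model}
Let $\rho=100$, let $\delta\le\rho^{-4}$ be the reciprocal of an integer, and let $p$ be a multiple of $\delta^{-3}$. Let $\mathcal V=\R^p$, and let $\mathcal U=\mathcal U_0\oplus\dots\oplus\mathcal U_J$ be a sum of coordinate blocks with
\[
\dim\mathcal U_0=p,\qquad\dim\mathcal U_j=\delta^3p\quad(j\ge1).
\]
Write $P_j$ for the projection onto $\mathcal U_j$. Let $W^0:\mathcal V\to\mathcal U$ have independent $\mathcal N(0,1/p)$ entries. Under $H_0$ set $W=W^0$. Under $H_j$, for $1\le j\le J$, set
\[
W=W^0+uv^\top/p,\qquad u\sim\mathcal N(0,P_0+\rho^2\delta^{-1}P_j),\quad v\sim\mathcal N(0,I),
\]
with $u,v,W^0$ independent.

We assume $J,1/\delta\le p^\alpha$, where $\alpha>0$ is a sufficiently small absolute constant. A quantity is \emph{negligible} if its magnitude is at most $p^{-1/2+O(\alpha)}$. All constants in exponents $O(\alpha)$ are absolute, and $\alpha$ is fixed after them. Terms $o(1)$ tend to zero uniformly as $p\to\infty$.

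We use the usual consequence of rotation invariance, as in \cite{SER}. Conditionally on adaptively chosen left and right products with $W^0$, its compression to the orthogonal complements of the query vectors still has independent $\mathcal N(0,1/p)$ entries.

\begin{lemma}\label{lem:hide}
If an algorithm makes at most $\frac{\alpha}{190\rho^4}J\delta^{-1}\log p$ products with $W$ and $W^\top$, then every event $\mathcal E$ determined by its output satisfies
\[
\frac1J\sum_{j=1}^J\Pr_{H_j}(\mathcal E)\ge0.9\Pr_{H_0}(\mathcal E)-o(1).
\]
\end{lemma}

\begin{proof}
Fix the random seed. Regard the queries $x_1,\dots,x_q$ as vectors of $\mathcal U\oplus\mathcal V$, each lying in one summand, and let $\mathcal O_t$ be the summand not containing $x_t$. We may assume that the queries are orthonormal and that $q\le p^{3\alpha}$ is fixed. Put $\xi=(u,v)$, with $\xi=0$ under $H_0$, and let $\xi_t$ be its component in $\mathcal O_t$.

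The components of the $t$th answer along earlier queries are already known. Given $\xi$ and the past, the rest of the answer has the law of the projection, orthogonally to the earlier queries, of
\[
y_t=\langle\xi,x_t\rangle\,\xi_t/p+g_t,
\]
where $g_t\sim\mathcal N(0,I_{\mathcal O_t}/p)$ is fresh noise. An algorithm that receives the $y_t$ can thus simulate the original one, and it suffices to treat such algorithms. Put $\mathsf X=[x_1\cdots x_q]$ and $\mathsf Y=[y_1\cdots y_q]$. The likelihood ratio of $H_j$ to $H_0$ at a given transcript is
\begin{equation}\label{eq:LR}
\mathcal L_j=\mathbb E_\xi\exp\Big(\xi^\top\mathsf Ya-\tfrac12a^\top\diag(\|\xi_t\|^2/p)\,a\Big),\qquad a=\mathsf X^\top\xi.
\end{equation}

\emph{Typical transcripts.} Let $C_0$ be the projection onto $\mathcal U_0\oplus\mathcal V$. Under $H_0$, for each $\Pi\in\{C_0,P_1,\dots,P_J\}$, the quantities
\[
x_r^\top\Pi y_t\ \ (r\le t),\qquad y_r^\top\Pi y_t\ \ (r<t),\qquad y_t^\top\Pi y_t-\tr(\Pi|_{\mathcal O_t})/p
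\]
have second moment at most $2/p$. There are $p^{O(\alpha)}$ of them, so all are negligible with probability $1-o(1)$. Fix a transcript with this property.

The matrices $C_0\mathsf Y$ and $\delta^{-3/2}P_j\mathsf Y$, $1\le j\le J$, have mutually orthogonal ranges, and their norms exceed one by at most a negligible amount. The same norm bound therefore holds for the block row
\[
\big[\mathsf X^\top C_0\mathsf Y,\ \ \delta^{-3/2}\mathsf X^\top P_1\mathsf Y,\ \dots,\ \delta^{-3/2}\mathsf X^\top P_J\mathsf Y\big].
\]
In each block the entries on and above the diagonal are negligible. Deleting them gives matrices $S_0,\dots,S_J$ that satisfy the hypotheses of Lemma~\ref{lem:growth} with $\beta=\rho^4\delta$. Since $19\beta q\le\frac\alpha{10}J\log p$, at least $0.9J$ indices $j$ have $\nu_j\le p^{\alpha/2}J/\beta\le p^{3\alpha}$.

\emph{The likelihood ratio.} Fix such a $j$. Let $C=C_0+\rho^2\delta^{-1}P_j$ be the covariance of $\xi$, and put $B=\mathsf X^\top C\mathsf Y$. This matrix differs negligibly from the strictly triangular matrix $S_0+\sqrt\beta S_j$. Hence
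\[
\|(I-B)^{-1}\|\le2p^{3\alpha},\qquad\det(I-B)=1+o(1).
\]
In \eqref{eq:LR} write $\xi=C^{1/2}g$ with $g$ standard Gaussian, and change variables to
\[
g'=g-C^{1/2}\mathsf Ya=(I-C^{1/2}\mathsf Y\mathsf X^\top C^{1/2})g.
\]
The Jacobian is $\det(I-B)$, and $\|g'\|^2=\|g\|^2-2\xi^\top\mathsf Ya+a^\top\mathsf Y^\top C\mathsf Ya$. Therefore
\[
\mathcal L_j=\frac{\mathbb E_{g'}\,e^{\mathcal R}}{|\det(I-B)|},\qquad\mathcal R=\tfrac12a^\top\Big(\mathsf Y^\top C\mathsf Y-\diag(\|\xi_t\|^2/p)\Big)a.
\]
Here $g'$ is standard Gaussian and, with $\xi'=C^{1/2}g'$, we have $a=(I-B)^{-1}\mathsf X^\top\xi'$ and $\xi=\xi'+C\mathsf Ya$.

Put $\tau_t=\tr(C|_{\mathcal O_t})/p\le2$. We have $\mathbb E\|\mathsf X^\top\xi'\|^2\le q\|C\|$, and $\|\xi_t'\|^2/p$ has mean $\tau_t$ and variance at most $4/p$. Also $\|C\mathsf Y\|=O(1)$. So with probability $1-o(1)$ over $g'$, both $\|a\|$ and $\|\xi-\xi'\|$ are at most $p^{O(\alpha)}$, and every $\|\xi_t\|^2/p-\tau_t$ is negligible. The matrix $\mathsf Y^\top C\mathsf Y-\diag(\tau_t)$ is negligible by our choice of transcript. On this event $\mathcal R=o(1)$, and hence $\mathcal L_j\ge1-o(1)$.

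We have shown that $\frac1J\sum_j\mathcal L_j\ge0.9-o(1)$ with $H_0$-probability $1-o(1)$. Integrating over $\mathcal E$ and then over the seed proves the lemma.
\end{proof}

Although the hypotheses are hard to tell apart, a suitable weighted norm separates them.

\begin{lemma}\label{lem:norm}
(i) Let $\Sigma\succ0$ be a fixed matrix on $\mathcal U$, and put $G=(I+\Sigma^{-1})^{-1}$. Under $H_0$, for $t>0$,
\[
\Pr\big(\|G^{1/2}W\|>\sqrt{1+\tr\Sigma/p}+t\big)\le e^{-pt^2/2}.
\]
(ii) Put $G_j=\frac12P_0+\frac1{1+2\delta}P_j$. Under $H_j$, with probability $1-o(1)$, we have $\|G_j^{1/2}W\|^2\ge2+(\rho-3)\delta^2$.
\end{lemma}

\begin{proof}
(i) We use a Gaussian comparison in the manner of \cite{Gor}. On the set where $y^\top G^{-1}y\le1$ and $\|x\|=1$, compare $y^\top Wx$ with $y^\top g+\|y\|\,x^\top g'$, where $g,g'$ have independent $\mathcal N(0,1/p)$ entries. Between $(y,x)$ and $(\bar y,\bar x)$, the increment variance of the second process exceeds that of the first by
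\[
\tfrac1p\Big[(\|y\|-\|\bar y\|)^2+2(\|y\|\|\bar y\|-y^\top\bar y)(1-x^\top\bar x)\Big]\ge0.
\]
Since $y^\top G^{-1}y=y^\top\Sigma^{-1}y+\|y\|^2$, the second process is at most $(g^\top\Sigma g+\|g'\|^2)^{1/2}$. The Sudakov--Fernique inequality gives $\mathbb E\|G^{1/2}W\|\le\sqrt{1+\tr\Sigma/p}$. Gaussian concentration gives the tail bound, because $\|G\|\le1$.

(ii) We bidiagonalize the noise as in \cite{Sil}, but from three starting vectors. Condition on $u,v$, and let $\hat u_0,\hat u_j,\hat v$ be the normalizations of $P_0u,P_ju,v$. Let $W'$ be $W^0$ followed by the projection onto $\mathcal U_0\oplus\R\hat u_j$. Start a list with these three vectors, and grow a chain of $1/\delta$ successors from each. To \emph{process} a vector, apply $W'$ or $W'^\top$ to it, project orthogonally to all listed vectors, normalize, and append the result as its successor. The list is orthonormal, and its vectors in $\mathcal U$ other than $\hat u_j$ lie in $\mathcal U_0$.

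Consider the entry of $W^0$ between a left and a right vector of the final list, at the moment when the first of the two is processed. There are three cases.
\begin{itemize}
\item If the other vector is already listed, the entry is $\mathcal N(0,1/p)$.
\item If it is the successor, the entry is the norm of an $\mathcal N(0,I/p)$ vector of dimension $p-O(1/\delta)$.
\item If it is listed later, the entry is zero.
\end{itemize}
Thus, with probability $1-o(1)$ and up to negligible errors, these entries are $1$ for neighbors in a chain and $0$ otherwise. The spike contributes only at $(\hat u_0,\hat v)$ and $(\hat u_j,\hat v)$. With probability $1-o(1)$ its contributions are $1$ and $\rho\delta$, again up to negligible errors.

Give every vector at depth $t$ the coefficient $c_t=1-t\delta$, so that the unprocessed ends have coefficient zero. Let $y$ and $x$ be the weighted sums of the left and right vectors. Put $S=\sum_tc_t^2\le1/\delta$. Since $\sum_t(c_t-c_{t+1})^2=\delta$, we have $\sum_tc_tc_{t+1}=S-\frac12-\frac\delta2$. With $G_j^{-1}$ taken on the range of $G_j$,
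\[
y^\top Wx=3S-\tfrac12+(\rho-\tfrac32)\delta+o(\delta),\qquad\tfrac12y^\top G_j^{-1}y+\|x\|^2=3S-\tfrac12+\delta\le\frac3\delta.
\]
On the other hand, $\sqrt2\,y^\top Wx\le\|G_j^{1/2}W\|\,\big(\frac12y^\top G_j^{-1}y+\|x\|^2\big)$. Hence $\|G_j^{1/2}W\|\ge\sqrt2\,(1+(\rho-3)\delta^2/3)$, which implies the claim.
\end{proof}

The last lemma constructs the flat passband.

\begin{lemma}\label{lem:flat}
For $a\ge1$ and $0<\delta\le\frac12$ there is a function
\[
h(s)=\sum_r\frac{c_r}{(s-t_r)^2+\eta_r^2},\qquad c_r\ge0,\quad|t_r|\le a,\quad0<\eta_r\le1,
\]
with $O(a^3\delta^{-6})$ terms, such that $h\le1$ on $\R$. Moreover, for $|s|\le a/2$, we have $h(s)\ge1-18\delta^2$ and every denominator is at least $1/16$.
\end{lemma}

\begin{proof}
Put $a_\pm=(2a\pm1)/4$ and $\zeta(w)=a_+w+a_-/w$, and let
\[
\Delta(s,\phi)=|\zeta(e^{\mathrm i\phi})-s|^2=(s-a\cos\phi)^2+\tfrac14\sin^2\phi.
\]
For $|w|\ge1$, the value $\zeta(w)$ is real only if $w$ is real, and then $|\zeta(w)|\ge a$. So for $|s|<a$ there is a uniformly convergent expansion $1/(\zeta(w)-s)=\sum_{k\ge1}e_kw^{-k}$ on $|w|\ge1$, with real coefficients and $e_1=1/a_+$. Taking imaginary parts gives $\sin\phi/(2\Delta)=\sum_ke_k\sin k\phi$. It follows that
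\[
\frac{a_+}\pi\int_0^\pi\frac{\sin^2\phi}{\Delta(s,\phi)}\,d\phi=1\qquad(|s|<a).
\]
For $|s|\le a/2$ we have $\Delta\ge\frac14|s/a-e^{\mathrm i\phi}|^2\ge\frac1{16}$. Replace $\Delta$ by $\Delta+\delta^2$ in the integral. The result is at most $1$ on $[-a,a]$, including the endpoints by continuity, and at least $1-16\delta^2$ on $[-a/2,a/2]$.

For $|s|\le a$ the new integrand, including its prefactor, has $\phi$-derivative $O(a^3\delta^{-4})$. A Riemann sum with $O(a^3\delta^{-6})$ nodes $\phi_r$ therefore has error at most $\delta^2$ on $[-a,a]$. Let $h$ be this sum divided by $1+\delta^2$, so that $t_r=a\cos\phi_r$ and $\eta_r^2=\frac14\sin^2\phi_r+\delta^2$. All the claims hold on $[-a,a]$. Outside that interval every term decreases with $|s|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mv}]
\emph{Upper bound.} Cover $[0,4\sqrt\gamma]$ by $O(\sqrt{\gamma/\eps})$ points with spacing at most $\sqrt\eps$. By Proposition~\ref{prop:shape}, one of them has $F^2\ge(1-\eps/4)(\Om)^2$. At each point, run the Lanczos method with accuracy $\eps/4$ on the Gram matrix of $A(\bar k)^{-1/2}Z$ of order $m$, and return the best triple. Since $m\ge\gamma/\eps$, a budget of $O(\eps^{-1/2}\log m)$ products per point makes all runs succeed with probability $2/3$.

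\emph{Lower bound.} An $\eps$-solution and one further product distinguish $\Om\le1$ from $\Om\ge1+2\eps$, so we consider this decision problem. Choose $\delta$, the reciprocal of an integer, with $8\eps\le\delta^2\le32\eps$. Put $a=\sqrt\gamma$ and $J=\lfloor a/(2\delta)\rfloor$, and let $p\in[\sqrt m/2,\sqrt m]$ be a multiple of $\delta^{-3}$. For small $c$ and large $C$, we have $\delta\le\rho^{-4}$ and $\gamma,J,1/\delta\le p^\alpha$, and $p$ is as large as required. Shift the $s$-axis so that the positions $b_i$ lie in $[-2a,2a]$. We first allow arbitrary positions and round them at the end.

\emph{The instance.} Assign triples $(c,t,\eta)$ to the rows of $W$. A row in block $\mathcal U_0$ receives all the triples $(c_r/2,t_r,\eta_r)$ from Lemma~\ref{lem:flat}. A row in block $\mathcal U_j$, $j\ge1$, receives the single triple $(\delta,j\delta,\sqrt{\delta+\delta^2})$. Put $\mu=2+6\delta^2$. For each row $w^\top$ and each of its triples, place at position $t$ the vector
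\[
z=\big(\sqrt{c/\mu}\;w,\ \sqrt{1-\eta^2}\;e\big),
\]
where $e$ is a new coordinate vector used for this pair only. Let $\tilde Z$ be the matrix with rows $z^\top$, and let $\tilde F$ be the corresponding function \eqref{eq:M}. Then
\[
\tilde Z\tilde Z^\top=\mu^{-1}EWW^\top E^\top+\diag(1-\eta^2),
\]
where $E$ is a fixed matrix with one entry $\sqrt c$ in each row and zeros elsewhere.

For $\tau\ge0$, the inequality $\tilde F(s)^2\le1+\tau$ says that $\tilde Z\tilde Z^\top\preceq(1+\tau)\diag(1+(s-t)^2)$. Equivalently, $EWW^\top E^\top\preceq\mu\diag((1+\tau)(s-t)^2+\eta^2+\tau)$. Hence
\begin{equation}\label{eq:equiv}
\tilde F(s)^2\le1+\tau\iff\|G(s,\tau)^{1/2}W\|^2\le\mu,
\end{equation}
where $G(s,\tau)$ is diagonal, and its entry for a row of $W$ is the sum over that row's triples of
\[
\frac{c}{(1+\tau)(s-t)^2+\eta^2+\tau}.
\]

\emph{Under $H_0$.} Since $h\le1$, we have $G(s,0)\preceq(I+\Sigma^{-1})^{-1}$ for
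\[
\Sigma=P_0+\sum_{j=1}^J\frac{\delta}{\delta^2+(s-j\delta)^2}P_j.
\]
Moreover,
\[
\frac{\tr\Sigma}p=1+\delta^2\sum_{j=1}^J\frac1{1+(s/\delta-j)^2}\le1+(1+\pi)\delta^2\le1+5\delta^2.
\]
By Lemma~\ref{lem:norm}(i) and \eqref{eq:equiv}, each fixed $s$ satisfies $\tilde F(s)\le1$ except with probability $e^{-c'p\delta^4}$, for an absolute constant $c'>0$. With probability $1-o(1)$ this holds throughout a grid of spacing $\delta/2$ covering $[-a,a]$. Proposition~\ref{prop:shape} then gives $\max\tilde F^2\le1+\delta^2/16$.

\emph{Under $H_j$.} Take $s=j\delta\le a/2$ and $\tau=\delta^2$. On $\mathcal U_j$ the entries of $G(s,\tau)$ equal $1/(1+2\delta)$. On $\mathcal U_0$, passing from $\tau=0$ to $\tau=\delta^2$ multiplies each denominator by at most $1+17\delta^2$, so the entries are at least $\frac12(1-35\delta^2)$. Thus $G(s,\tau)\succeq(1-35\delta^2)G_j$. By Lemma~\ref{lem:norm}(ii), with probability $1-o(1)$,
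\[
\|G(s,\tau)^{1/2}W\|^2\ge(1-35\delta^2)(2+97\delta^2)>\mu.
\]
So $\max\tilde F^2>1+\delta^2$ by \eqref{eq:equiv}.

\emph{Rounding the positions.} The matrix $\tilde Z$ has $p^{1+O(\alpha)}$ rows and columns, while $n,T\ge p^2$. Consecutive $b_i$ differ by at most $2\pi\sqrt\gamma/(n+1)$, so every $t\in[-a,a]$ has at least $p^{2-O(\alpha)}$ of them within distance $\delta^2/8$. We can therefore move the rows of $\tilde Z$ to distinct positions $b_i$, each by at most $\delta^2/8$, independently of $W$. Pad with zeros to size $n\times T$, and multiply on the left by $e^{-3\delta^2/32}\Gamma$ to obtain $Z$.

The function $\log(1+t^2)$ is $1$-Lipschitz, so the move changes $\tilde F^2$ by a factor within $e^{\pm\delta^2/8}$. With probability $1-o(1)$ we thus have $\Om\le1$ under $H_0$. Under each $H_j$, with probability $1-o(1)$,
\[
(\Om)^2\ge(1+\delta^2)e^{-5\delta^2/16}\ge e^{\delta^2/2},\qquad\text{and so}\qquad\Om\ge1+\delta^2/4\ge1+2\eps.
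\]

A product with $Z$ or $Z^\top$ can be simulated by one product with $W$ or $W^\top$. A correct algorithm answers ``$\Om\le1$'' with probability at least $\frac23-o(1)$ under $H_0$ and at most $\frac13+o(1)$ under each $H_j$. Since $0.9\cdot\frac23>\frac13$, Lemma~\ref{lem:hide} shows that it needs more than $\frac\alpha{190\rho^4}J\delta^{-1}\log p$ products. This is at least a constant multiple of $\sqrt\gamma\,\eps^{-1}\log m$.
\end{proof}

\end{document}
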